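\documentclass[10pt,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\def\bs{\boldsymbol}
\def\cD{c_{\mathcal D}}
\def\qed{\hfill$\Box$}

\begin{document}
\title{\LARGE\bf Conditions for Global Convergence and Robust Coexistence in Competitive SIS Epidemics with Virus-Specific Social Distancing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A protective measure is seldom equally effective against all circulating viruses. We study the competitive SIS model with replicator-driven social distancing of Catalano, Paarporn and Gracy, and give each virus its own distancing factor. For any number of viruses, we prove that every interior trajectory converges to an equilibrium if the cost of distancing is less than twice the smallest perceived risk factor. For two viruses, we remove the cost condition except in one explicit parameter region, which does not occur in the original model. As a consequence, the known conditions for local stability of the coexistence lines with no distancing and with full distancing imply that these lines attract every interior trajectory. Unequal factors also create an isolated coexistence equilibrium, which attracts every interior trajectory on an open set of parameters. Coexistence therefore does not require equal reproduction numbers. In the exceptional region we prove local exponential stability, persistence of both viruses and convergence of time-averaged prevalences, but global pointwise convergence is left open.
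\end{abstract}

\section{Introduction}

People respond to an epidemic, and their response changes the conditions under which viruses compete. With fixed behavior and homogeneous mixing, the virus with the largest reproduction number excludes the others \cite{BT}. Models that couple infection with strategic behavior have been studied for one virus \cite{SDHS}, for competing SIR strains \cite{PB}, and for two SIS strains linked by mutation \cite{MHS}.

The work closest to ours is that of Catalano, Paarporn and Gracy \cite{CPG}, who coupled a bi-virus SIS model with replicator equations for social distancing. In their model, distancing reduces the transmission of both viruses by the same factor $q$. Coexistence equilibria then exist only when the reproduction numbers are equal, and they form lines. The main results, \cite[Theorems 1 and 2]{CPG}, give conditions for local stability of the lines $\mathcal L_0$ (no susceptible individual distances) and $\mathcal L_1$ (all do). The extended version \cite{CPG2} keeps the common factor. It adds almost global results for the disease-free and some single-virus equilibria, and a local result for a third line. It also shows that the system is not monotone, and points out that complicated dynamics had not been excluded.

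In this paper there are $m$ viruses, and virus $i$ has its own factor $q_i$. The ranking of the viruses then depends on how many people distance, so it can change along a trajectory. Let $\cD$ be the cost of distancing and $r_1<\dots<r_m$ the perceived risk factors. As in \cite{CPG}, infected individuals are assumed to prefer distancing. Our contributions are the following.
\begin{enumerate}
\item If $\cD<2r_1$, then every interior trajectory converges to a fixed point (FP), for all $m$ and all rates and factors (Theorem~\ref{thm:m}).
\item For $m=2$ the same holds for every cost, except possibly when $q_1>q_2$, $\cD\ge 2r_1$ and an isolated coexistence FP $\bs p^*$ exists (Theorem~\ref{thm:2}). This makes the stability statements of \cite[Theorems 1 and 2]{CPG} global and extends them to unequal factors (Corollary~\ref{cor:lines}).
\item When $\bs p^*$ exists, it is stable exactly if $q_1>q_2$. In that case both viruses persist, and their time-averaged prevalences converge to those at $\bs p^*$. If also $\cD<2r_1$, then $\bs p^*$ attracts every interior trajectory (Theorem~\ref{thm:coex}).
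\end{enumerate}

Coexistence through feedback is known for the chemostat with a state-dependent dilution rate \cite{DS}, where it can also be oscillatory \cite{KDP}. We borrow several classical tools: Volterra's logarithmic ratios and saturated equilibria \cite{HS}, integral Lyapunov functions for planar systems \cite{Har}, running averages on a logarithmic time scale \cite{HSV}, and average Lyapunov functions \cite{HS,Hut}. The main new ingredients are the functions \eqref{eq:V}, \eqref{eq:W} and \eqref{eq:V2}. In particular, \eqref{eq:W} is centered on the running averages of the trajectory, so the limit need not be known in advance.

\subsection*{Paper Outline}
Section~\ref{sec:model} sets up the model and Section~\ref{sec:fp} describes its FPs. Section~\ref{sec:planar} treats trajectories that are asymptotically planar. Sections~\ref{sec:m} and~\ref{sec:two} contain the results for $m$ viruses and for two viruses, respectively. Section~\ref{sec:ex} gives an example, and Section~\ref{sec:concl} concludes.

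\subsection*{Notations}
We write $[m]=\{1,\dots,m\}$ and $g^+=\max\{g,0\}$. Positive constants $C$ and $\gamma$, and the constants in $O(\cdot)$, may depend on the trajectory and may change from line to line. We often use Barbalat's lemma \cite[Lemma 8.2]{Kh}: if a function has a finite limit and a uniformly continuous derivative, then its derivative tends to zero.

\section{Model}\label{sec:model}

A well-mixed population of unit mass is exposed to $m\ge2$ mutually exclusive viruses. The mass infected with virus $i$ is $y_i$. We put
\[
Y=\textstyle\sum_i y_i,\qquad s=1-Y,\qquad v=1/s,
\]
and regard these as functions of $\bs y=(y_1,\dots,y_m)$. Virus $i$ has spreading rate $\beta_i$ and healing rate $\delta_i$. Each party to a contact who distances multiplies the transmission rate of virus $i$ by $q_i$.

\begin{assumption}\label{a:1}
For all $i\in[m]$, $\beta_i,\delta_i>0$ and $q_i\in(0,1)$.
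\end{assumption}

\subsection{Payoff functions}
The payoffs are those of \cite{CPG}. A susceptible individual receives $-\cD+\sum_i r_iy_i$ for distancing and $-\sum_i r_iy_i$ otherwise. The advantage of distancing is thus
\[
h(\bs y)=2\textstyle\sum_i r_iy_i-\cD .
\]
An individual infected with virus $i$ receives $-\cD$ for distancing and $-c_i$ otherwise.

\begin{assumption}\label{a:2}
We have $0<r_1<\dots<r_m$, and $c_i>\cD>0$ for all $i\in[m]$.
\end{assumption}

Assumptions~\ref{a:1} and~\ref{a:2} are in force throughout.

\subsection{Coupled evolutionary dynamics}
Let $z$ (written $z_{\rm S}$ in \cite{CPG}) be the fraction of susceptible individuals who distance, and $z_i$ the corresponding fraction of those infected with virus $i$. The dynamics are
\begin{equation}\label{eq:main}
\begin{aligned}
\dot y_i&=y_i\big(\beta_i s(1-(1-q_i)z)(1-(1-q_i)z_i)-\delta_i\big),\\
\dot z&=z(1-z)h(\bs y),\\
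\dot z_i&=z_i(1-z_i)(c_i-\cD).
\end{aligned}
\end{equation}
The state space is $\Gamma=\Delta\times[0,1]^{m+1}$, where $\Delta=\{\bs y\ge0:Y\le1\}$. The model of \cite{CPG} is the case $m=2$, $q_1=q_2$. An \emph{interior trajectory} is one that starts in the interior of $\Gamma$. Along it, $w=\ln(z/(1-z))$ satisfies $\dot w=h$.

When $z_i=1$, we have $\dot y_i=\delta_iy_i(s\ell_i(z)-1)$, where
\[
\ell_i(z)=\frac{q_i\beta_i}{\delta_i}\big(1-(1-q_i)z\big)=:a_i-b_iz,\qquad a_i>b_i>0 .
\]
We call $\ell_i$ the \emph{reproduction line} of virus $i$, and we put $\ell=\max_i\ell_i$ and $\alpha_i=\delta_ib_i$. We also use a new time variable and two running averages:
\[
\tau=\int_0^ts\,dt',\qquad \bar z=\frac1\tau\int_0^t sz\,dt',\qquad \bar v=\frac t\tau .
\]

\begin{lemma}\label{lem:basic}
The set $\Gamma$ is positively invariant. For each interior trajectory there are $s_0>0$ and $\eta_1,\dots,\eta_m>0$ such that $s(t)\ge s_0$ and $y_i=\hat y_i\,(1+O(e^{-\gamma t}))$, where
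\begin{equation}\label{eq:yhat}
\hat y_i=\eta_i\exp\Big(\delta_i\int_0^t(s\ell_i(z)-1)\,dt'\Big)=\eta_i\,e^{\delta_i\tau(\ell_i(\bar z)-\bar v)} .
\end{equation}
If $\limsup_{t\to\infty}(\ell_i(\bar z)-\ell_j(\bar z))<0$ for some $j$, then $y_i$ decays exponentially.
\end{lemma}
\textit{Proof:} Every face of $\Gamma$ other than $\{s=0\}$ lies in an invariant hyperplane, and $\dot s\ge Y(\min_i\delta_i-s\max_i\beta_i)$. This gives the invariance and the bound on $s$. Since $1-z_i=O(e^{-\gamma t})$, we have $\dot y_i/y_i=\delta_i(s\ell_i(z)-1)+O(e^{-\gamma t})$, and integration gives \eqref{eq:yhat}. Finally, $\delta_i^{-1}\ln\hat y_i-\delta_j^{-1}\ln\hat y_j$ differs from $\tau(\ell_i(\bar z)-\ell_j(\bar z))$ by a constant, while $\hat y_j$ is bounded and $\tau\ge s_0t$.\qed

If all $z_i(0)>0$, then all $z_i\to1$. We therefore write FPs and $\omega$-limit points as $(\bs y,z)$, with $z_i=1$ understood.

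\section{Analysis: Fixed points}\label{sec:fp}

Call a FP $(\bs y,z)$ \emph{uninvadable} if
\begin{equation}\label{eq:unin}
s\ell_i(z)\le1\ \text{ for all } i,\qquad (z'-z)h(\bs y)\le0\ \text{ for all } z'\in[0,1].
\end{equation}
The first condition says that no absent virus can grow. The second says that $z$ is a Nash equilibrium for the susceptible individuals.

\begin{lemma}[\textbf{Possible limits}]\label{lem:unin}
If an interior trajectory converges, then its limit is an uninvadable FP. At an uninvadable FP, $v=\max\{1,\ell(z)\}$, and $y_i>0$ only if $\ell_i(z)=v$.
\end{lemma}
\textit{Proof:} The limit is a FP. If it violated \eqref{eq:unin}, one of the negative functions $\ln y_i$, $\ln z$, $\ln(1-z)$ would grow linearly. The remaining claims follow from \eqref{eq:unin} and $y_i(s\ell_i(z)-1)=0$.\qed

Let $m=2$ and put $\rho=2(r_2-r_1)$. If $q_1=q_2$, the two reproduction lines are identical or disjoint over $[0,1]$. Otherwise they meet at most once. When they meet at $z^*\in[0,1]$, we write $v^*=\ell_1(z^*)=\ell_2(z^*)$ and $Y^*=1-1/v^*$. Then $b_i=v^*(1-q_i)/(1-(1-q_i)z^*)$, so $b_2-b_1$ has the sign of $q_1-q_2$.

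\begin{lemma}[\textbf{Coexistence equilibria}]\label{lem:coex}
Let $m=2$.

\noindent 1) If $k\in\{0,1\}$ and $\ell_1(k)=\ell_2(k)>1$, then $\mathcal L_k=\{(\bs y,k):\bs y\ge0,\ Y=1-1/\ell(k)\}$ is a line of FPs.

\noindent 2) Let $q_1\ne q_2$. A FP with $y_1,y_2>0$ and $0<z<1$ exists if and only if the reproduction lines meet at some $z^*\in(0,1)$ and
\begin{equation}\label{eq:exist}
2r_1Y^*<\cD<2r_2Y^* .
\end{equation}
It is then the only FP with $y_1,y_2>0$, and it equals
\[
\bs p^*=(y_1^*,y_2^*,z^*),\qquad y_1^*=\frac{2r_2Y^*-\cD}{\rho},\qquad y_2^*=\frac{\cD-2r_1Y^*}{\rho}.
\]
\end{lemma}
\textit{Proof:} Part 1) follows by substitution. A point with $y_1,y_2>0$ is a FP exactly when $\ell_1(z)=\ell_2(z)=v$ and $z(1-z)h=0$. For part 2), solve the linear equations $Y=Y^*$, $h=0$.\qed

The phrase ``$\bs p^*$ exists'' always includes the condition $q_1\neq q_2$. It defines an open set of parameters.

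\section{Reduction to a planar system}\label{sec:planar}

The $\omega$-limit set $\Omega$ of a bounded trajectory is compact, connected and invariant, and the flow restricted to $\Omega$ has no attractor other than $\Omega$ \cite[Section 5]{Ben}. We use this in the following form.
\begin{quote}
(P) If $U\ne\emptyset$ is relatively open in $\Omega$, and the time-$T$ map sends the closure of $U$ into $U$ for some $T>0$, then $U=\Omega$. In particular, if a FP in $\Omega$ is asymptotically stable for the restricted flow, then $\Omega$ is that point.
\end{quote}

For a nonzero vector $\bs\xi\ge0$, let $\mathcal C_{\bs\xi}$ consist of the origin and the points of $\Delta$ of the form $(\xi_ie^{\delta_i\theta})_{i\in[m]}$, $\theta\in\mathbb R$. We parametrize this curve by $Y\in[0,1]$. Along it, each $y_i$ is nondecreasing and $1$-Lipschitz, and $h$ is strictly increasing. With $M(Y)=\sum_i\delta_iy_i$ and $j\in[m]$, consider
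\begin{equation}\label{eq:planar}
\dot Y=M(Y)\big((1-Y)\ell_j(z)-1\big),\qquad \dot z=z(1-z)h(Y).
\end{equation}

\begin{lemma}\label{lem:planar}
1) If $a_j>1$, then \eqref{eq:planar} has an asymptotically stable FP $(Y^\circ,z^\circ)$ that attracts $(0,1)^2$. It satisfies $Y^\circ=1-1/\ell_j(z^\circ)>0$ and $(z-z^\circ)h(Y^\circ)\le0$ for all $z\in[0,1]$.

\noindent 2) Consider a trajectory of \eqref{eq:main} in $\Gamma$ with all $z_i(0)>0$. Suppose that $\Omega\subset\mathcal C_{\bs\xi}\times[0,1]$, and that $\ell_i(z)=\ell_j(z)$ on $\Omega$ whenever $\xi_i>0$. Then the trajectory converges.
\end{lemma}
\textit{Proof:} 1) The function $z\mapsto h((1-1/\ell_j(z))^+)$ is continuous and nonincreasing. Take $z^\circ=0$ if it is nonpositive at $0$, take $z^\circ=1$ if it is nonnegative at $1$, and take a zero otherwise. Since $a_j>1$ and $h(0)<0$, the point $(Y^\circ,z^\circ)$ has the two stated properties. Put
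\[
L=\int_{Y^\circ}^Y\frac{h(x)-h(Y^\circ)}{(1-x)M(x)}\,dx+b_j\int_{z^\circ}^z\frac{x-z^\circ}{x(1-x)}\,dx .
\]
On $(0,1)\times((0,1)\cup\{z^\circ\})$, this function is positive definite and has compact sublevel sets. Moreover,
\[
\dot L=-\big(h(Y)-h(Y^\circ)\big)\Big(\frac1{1-Y}-\frac1{1-Y^\circ}\Big)+b_j(z-z^\circ)h(Y^\circ)\le0 .
\]
An orbit with $\dot L\equiv0$ has $Y\equiv Y^\circ$, hence $z\equiv z^\circ$. LaSalle's principle proves the claim.

2) On $\Omega$ the flow is that of \eqref{eq:planar}. Also $Y<1$ on $\Omega$, because $\dot Y<0$ at $Y=1$. If $a_j>1$ and $\Omega$ meets $(0,1)^2$, then $\Omega=\{(Y^\circ,z^\circ)\}$ by part 1) and (P). If $a_j\le1$, then $\dot Y\le-YM(Y)$, so $Y=0$ on $\Omega$.

We may thus assume that $\Omega$ lies in the arc $\{z=0\}\cup\{Y=0\}\cup\{z=1\}$, which contains at most four FPs. If $\Omega$ were a nondegenerate subarc, some inner point of it would not be fixed. The open part of $\Omega$ into which that point moves would contradict (P).\qed

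Call an interior trajectory \emph{reducible} if there are $z^*\in[0,1]$, $v^*>0$ and a nonempty $I\subset[m]$ such that $\ell_i(z^*)=v^*$ for $i\in I$, and $y_i$ decays exponentially for $i\notin I$. For such a trajectory put $Y^*=1-1/v^*$, and define $A$ and $u$ by
\[
\dot A=s(v^*-v)=v^*(Y^*-Y),\qquad \dot u=s(z^*-z),\qquad A(0)=u(0)=0 .
\]
By \eqref{eq:yhat},
\begin{equation}\label{eq:f}
\bs y=\bs f(A,u)+O(e^{-\gamma t}),\qquad 
f_i(A,u)=\begin{cases}\eta_ie^{\delta_i(A+b_iu)},&i\in I,\\0,&i\notin I.\end{cases}
\end{equation}
In particular, $A+b_iu\le C$ for $i\in I$.

\begin{lemma}\label{lem:red}
If a reducible trajectory does not converge, then all of the following hold: the slopes $b_i$, $i\in I$, are not all equal; $u$ has no limit in $[-\infty,\infty]$; $|A|$ does not tend to $\infty$; $0<z^*<1$; and $v^*>1$.
\end{lemma}
\textit{Proof:} Viruses in $I$ with the same slope have the same reproduction line. By \eqref{eq:f} and Lemma~\ref{lem:planar}, the trajectory therefore converges whenever all viruses outside one slope class die out. This proves the first claim. Let $b_-<b_+$ be the extreme slopes in $I$.

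If $u\to\infty$ and $b_i<b_+$, then $A+b_iu\le C-(b_+-b_i)u\to-\infty$. Similarly, only the class of $b_-$ can survive if $u\to-\infty$. If $A\to\infty$, then $u\to-\infty$. If $A\to-\infty$ and $b_i<b_+$, then $A+b_iu\le C+(1-b_i/b_+)A\to-\infty$. In each case the trajectory converges.

If $u$ has a finite limit $u_\infty$, then $z\to z^*$ by Barbalat's lemma. Hence $\Omega\subset\mathcal C_{\bs\xi}\times\{z^*\}$ with $\bs\xi=\bs f(0,u_\infty)$, and Lemma~\ref{lem:planar} applies. If $z^*\in\{0,1\}$, then $u$ is monotone and so has a limit. Finally, if $v^*\le1$, then $\dot A\le-Y$. Thus either $A\to-\infty$ or $Y\to0$, and both imply convergence.\qed

\section{Global convergence for any number of viruses}\label{sec:m}

In this section we show that, when $\cD<2r_1$, reducible trajectories converge and all interior trajectories are reducible.

\subsection{A storage function}
On $\{\bs y\ge0:Y<1\}$ define the operators
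\[
\partial_A=\textstyle\sum_i\delta_iy_i\,\partial/\partial y_i,\qquad \partial_u=\sum_i\alpha_iy_i\,\partial/\partial y_i .
\]
They correspond to differentiating $\bs f(A,u)$ in $A$ and in $u$. We call their nonconstant integral curves \emph{$A$-curves} and \emph{$u$-curves}. All coordinates are nondecreasing along such a curve, so the $\ell^1$ distance between two of its points is the difference of their values of $Y$.

For a locally Lipschitz $g$ with $g(\bs0)=0$, put
\[
(\mathcal Ig)(\bs y)=\int_{-\infty}^0g\big(y_1e^{\alpha_1\theta},\dots,y_me^{\alpha_m\theta}\big)\,d\theta .
\]
This function is continuous, and $\partial_u\mathcal Ig=g$. If $g$ is $C^1$, then so is $\mathcal Ig$, and $\mathcal I$ commutes with each $y_i\,\partial/\partial y_i$. Define
\[
\phi=h/s,\qquad \Phi=\mathcal I(\phi+\cD),\qquad G=\partial_A\Phi=\mathcal I(\partial_A\phi).
\]
These functions and their gradients are bounded wherever $s$ is bounded away from zero. For $\zeta\in[0,1]$, let $H(w,\zeta)=\ln(1+e^w)-\zeta w$. Then
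\begin{equation}\label{eq:H}
\frac{\partial H}{\partial w}=z-\zeta,\qquad H\ge\min\{\zeta,1-\zeta\}|w|,\qquad 0\le H-(z-\zeta)w\le\ln2 .
\end{equation}
The last difference is the binary entropy of $z$.

\begin{lemma}\label{lem:G}
Suppose that $\cD<2r_1$, and let $\kappa=(2r_1-\cD)/\max_ib_i$. If $\bs y$ and $\tilde{\bs y}$ lie on the same $u$-curve, then
\[
\big(G(\bs y)-G(\tilde{\bs y})\big)\big(v(\bs y)-v(\tilde{\bs y})\big)\ge\kappa\big(v(\bs y)-v(\tilde{\bs y})\big)^2 .
\]
\end{lemma}
\textit{Proof:} We have $2r_is+h\ge2r_1(s+Y)-\cD=2r_1-\cD$. Hence
\[
\partial_uG=\partial_A\phi=v^2\sum_i\delta_iy_i(2r_is+h)\ge\kappa v^2\sum_i\alpha_iy_i=\kappa\,\partial_uv>0 .
\]
Integrate along the curve.\qed

\subsection{Convergence of reducible trajectories}
When $v^*>1$, let $\bs f^0(A)$ be the unique point of the curve $u\mapsto\bs f(A,u)$ at which $v=v^*$. By the implicit function theorem, $\bs f^0$ is real analytic on $\mathbb R$.

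\begin{proposition}\label{prop:red}
If $\cD<2r_1$, then every reducible trajectory converges.
\end{proposition}
\textit{Proof:} By Lemma~\ref{lem:red}, we may assume that $0<z^*<1$, that $v^*>1$, and that $A(t_n)$ is bounded for some sequence $t_n\to\infty$. Define
\begin{equation}\label{eq:V}
V=\Phi(\bs f(A,u))-\cD u+H(w,z^*)-\int_0^AG(\bs f^0(x))\,dx .
\end{equation}
By \eqref{eq:f} and Lemma~\ref{lem:G}, for large $t$,
\begin{align*}
\dot V&=\big(G(\bs f)-G(\bs f^0)\big)s(v^*-v)+(z-z^*)\big(h(\bs y)-s\phi(\bs f)\big)\\
&\le-\kappa s_0(v-v^*)^2+O(e^{-\gamma t}).
\end{align*}
Since $u(t_n)$ is bounded above, $V(t_n)$ is bounded below. Therefore $\int^\infty(v-v^*)^2dt<\infty$. Barbalat's lemma gives $v\to v^*$, and then $\dot Y\to0$. Now
\[
\dot Y=-s(z-z^*)\textstyle\sum_{i\in I}\alpha_iy_i+o(1)
\]
and $Y\to Y^*>0$, so $z\to z^*$. Hence $\dot z\to0$ and $h\to0$. Also $\bs y-\bs f^0(A)\to0$, so it remains to show that $A$ has a finite limit. Let $h^0=h\circ\bs f^0$.

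Suppose that $h^0\not\equiv0$. Its zeros are then isolated. The limit points of $A(t)$ in $[-\infty,\infty]$ form an interval containing a finite point, and each finite limit point is a zero of $h^0$. So $A$ converges.

Suppose that $h^0\equiv0$. Along any $u$-curve,
\[
\frac{dh}{dY}=\frac{2\sum_ir_i\alpha_iy_i}{\sum_i\alpha_iy_i}\in[2r_1,2r_m],\qquad \Big|\frac{d^2h}{dY^2}\Big|\le\frac CY .
\]
Let $\mu(A)$ be the value of $dh/dY$ at $\bs f^0(A)$. Taylor's formula gives
\[
\dot w=\mu(A)(Y-Y^*)+O\big((v-v^*)^2\big)+O(e^{-\gamma t}).
\]
Thus $v^*w+\int_0^A\mu(x)\,dx$ has an integrable derivative. As $w$ converges and $\mu\ge2r_1$, so does $A$.\qed

\subsection{Convergence of the running average}

\begin{proposition}\label{prop:avg}
If $\cD<2r_1$, then $\bar z$ converges along every interior trajectory.
\end{proposition}
\textit{Proof:} A prime denotes $d/d\tau$. We have
\[
\tau\bar z'=z-\bar z,\qquad\tau\bar v'=v-\bar v,\qquad w'=\phi(\bs y),\qquad 1<\bar v\le1/s_0 .
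\]
In particular $w=O(\tau)$ as $\tau\to\infty$.

\emph{Step 1: a moving reference point.} For $\tau>0$ and $\nu\in(1,1/s_0]$, the points $(\eta_ie^{\delta_i\tau(\ell_i(\zeta)-\nu)})_{i\in[m]}$, $\zeta\in\mathbb R$, form a $u$-curve. When $\nu=\bar v$, this curve contains $\hat{\bs y}$. Let $\bs y^0(\tau,\nu)$ be its point with $v=\nu$, and put
\[
K(\tau,\nu)=\int_1^\nu G(\bs y^0(\tau,x))\,dx .
\]
This function is bounded, and it is Lipschitz in $\nu$ uniformly in $\tau$.

Let $\zeta_i=(a_i-\nu)/b_i$ and $d_i(\nu)=\max_j\zeta_j-\zeta_i\ge0$. Then $y_i^0=\eta_ie^{\alpha_i(\theta-\tau d_i)}$ for some $\theta=\theta(\tau,\nu)$. Some $d_j$ vanishes and $y_j^0\le1$, so $\theta\le C$. Differentiating $\sum_iy_i^0=1-1/\nu$ in $\tau$ gives $\theta_\tau\sum_i\alpha_iy_i^0=\sum_i\alpha_id_iy_i^0$. Hence $\|\partial\bs y^0/\partial\tau\|_1\le2\sum_i\alpha_id_iy_i^0$, and
\[
|K_\tau(\tau,\nu)|\le\varepsilon(\tau):=C\int_1^{1/s_0}\sum_i\alpha_id_i(x)e^{-\alpha_i\tau d_i(x)}\,dx .
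\]
Each summand has integral at most $1$ over $\tau\in(0,\infty)$. Thus $\int_0^\infty\varepsilon(\tau)\,d\tau<\infty$.

\emph{Step 2: dissipation.} For large $\tau$, let $\bar H=H(w,\bar z)/\tau\ge0$ and define the bounded function
\begin{equation}\label{eq:W}
W=\bar H+\frac{\Phi(\hat{\bs y})}{\tau}+\cD\bar z+K(\tau,\bar v).
\end{equation}
By \eqref{eq:yhat},
\[
\hat y_i'=\delta_i\hat y_i(\ell_i(z)-v)=\hat y_i\Big(\delta_i(\bar v-v)-\alpha_i(z-\bar z)+\frac1\tau\ln\frac{\hat y_i}{\eta_i}\Big).
\]
Since $\hat y_i\ln\hat y_i$ is bounded,
\[
\Phi(\hat{\bs y})'=G(\hat{\bs y})(\bar v-v)-\big(\phi(\hat{\bs y})+\cD\big)(z-\bar z)+O(1/\tau).
\]
Also, by \eqref{eq:H},
\[
\tau\bar H'=(z-\bar z)\phi(\bs y)-\frac{(z-\bar z)w}{\tau}-\bar H=(z-\bar z)\phi(\bs y)-2\bar H+O(1/\tau).
\]
In $\tau W'$, the terms with the factor $z-\bar z$ cancel up to an exponentially small error. Lemma~\ref{lem:G} then gives
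\begin{align*}
\tau W'&=-2\bar H-\big(G(\hat{\bs y})-G(\bs y^0(\tau,\bar v))\big)(v-\bar v)+\tau K_\tau+O(1/\tau)\\
&\le-2\bar H-\kappa(v-\bar v)^2+\tau\varepsilon(\tau)+O(1/\tau).
\end{align*}
It follows that $W$ converges and that
\begin{equation}\label{eq:diss}
\int^\infty\big(\bar H+(v-\bar v)^2\big)\frac{d\tau}{\tau}<\infty .
\end{equation}
As $\tau\bar H'$ is bounded, Barbalat's lemma in the variable $\ln\tau$ gives $\bar H\to0$. Therefore $\cD\bar z+K(\tau,\bar v)$ converges.

\emph{Step 3: limit points of $\bar z$.} Suppose that $\bar z$ does not converge. Let $\tilde z\in(\liminf\bar z,\limsup\bar z)$ be any point at which no two distinct reproduction lines meet. The viruses in $I=\{i:\ell_i(\tilde z)=\ell(\tilde z)\}$ share one line, which we call $\ell_I$. We show that $I$ determines $\tilde z$. This is a contradiction, since there are infinitely many choices of $\tilde z$ and finitely many sets $I$.

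Choose $\tau_n\to\infty$ such that $\bar z(\tau_n)=\tilde z$ and $\bar v(\tau_n)$ has a limit $\nu$. Let $J_n=[\tau_n,2\tau_n]$. By \eqref{eq:diss} and the Cauchy--Schwarz inequality, $\bar v\to\nu$ uniformly on $J_n$, and the mean of $|v-\nu|$ over $J_n$ tends to $0$. By Step 1, the oscillation of $K(\tau,\bar v)$ on $J_n$ tends to $0$. Step 2 then shows that $\bar z\to\tilde z$ uniformly on $J_n$. Since $0<\tilde z<1$ and $\bar H\to0$, \eqref{eq:H} gives $w/\tau\to0$ uniformly on $J_n$. Hence the mean of $\phi(\bs y)=w'$ over $J_n$ tends to $0$.

By \eqref{eq:yhat}, $y_i\to0$ uniformly on $J_n$ for $i\notin I$. So on $J_n$ the point $\bs y$ is within $o(1)$ of $\mathcal C_{\bs\xi}$, where $\xi_i=\eta_i$ for $i\in I$ and $\xi_i=0$ otherwise. Let $\bs y^\nu$ be the point of this curve with $v=\nu$. Then $\|\bs y-\bs y^\nu\|_1\le|v-\nu|+o(1)$ on $J_n$, and taking means gives $h(\bs y^\nu)=0$.

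On $\mathcal C_{\bs\xi}$, the function $h$ is strictly increasing and is negative at the origin. Thus $I$ determines $\nu$, and $\nu>1$. For large $n$, the interval $J_n$ then contains a time at which the $\hat y_i$, $i\in I$, are bounded away from $0$. At that time $\ell_I(\bar z)-\bar v=O(1/\tau_n)$ by \eqref{eq:yhat}. Hence $\ell_I(\tilde z)=\nu$, which determines $\tilde z$.\qed

We can now prove the first main result.

\begin{theorem}\label{thm:m}
Consider system~\eqref{eq:main} under Assumptions~\ref{a:1} and~\ref{a:2}, and suppose that $\cD<2r_1$. Then every interior trajectory converges to an uninvadable FP. If no three of the reproduction lines have a common point over $[0,1]$, then at most two viruses survive.
\end{theorem}
\textit{Proof:} By Proposition~\ref{prop:avg}, $\bar z$ has a limit $z^*$. By Lemma~\ref{lem:basic}, every virus with $\ell_i(z^*)<\ell(z^*)$ decays exponentially. The trajectory is thus reducible, and it converges by Proposition~\ref{prop:red}. Lemma~\ref{lem:unin} gives the rest.\qed

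\begin{remark}[Epidemiological interpretation]
The condition $\cD<2r_1$ says that even the least feared virus would make distancing worthwhile if it infected nearly everyone. Under this condition, behavior cannot sustain recurring waves or an endless succession of dominant viruses.
\end{remark}

\section{Stability of coexistence equilibria for two viruses}\label{sec:two}

\subsection{Global convergence and the lines $\mathcal L_0$, $\mathcal L_1$}
The second main result covers larger costs.

\begin{theorem}\label{thm:2}
Consider system~\eqref{eq:main} with $m=2$ under Assumptions~\ref{a:1} and~\ref{a:2}. Suppose that at least one of the following holds:
\[
\text{i) } q_1\le q_2;\qquad\text{ii) } \bs p^*\text{ does not exist};\qquad\text{iii) } \cD<2r_1 .
\]
Then every interior trajectory converges to an uninvadable FP.
\end{theorem}
\textit{Proof:} By Lemma~\ref{lem:unin} it suffices to prove convergence, and by Theorem~\ref{thm:m} we may assume that $\cD\ge2r_1$. Suppose that an interior trajectory does not converge. If the reproduction lines were disjoint over $[0,1]$, it would be reducible with $|I|=1$ by Lemma~\ref{lem:basic}, contrary to Lemma~\ref{lem:red}. So it is reducible with $I=\{1,2\}$. By Lemma~\ref{lem:red}, $b_1\ne b_2$, $0<z^*<1$, $v^*>1$, and $u$ has no limit in $[-\infty,\infty]$. In particular, $(A,u)$ are coordinates on the open positive quadrant.

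Choose local maxima $t_n\to\infty$ of $u$ such that $u(t_n)\to\bar u:=\limsup u>-\infty$ and $\bs y(t_n)$ has a limit $\bar{\bs y}$. At $t_n$ we have $z=z^*$ and $\ddot u=-s\dot z\le0$. Hence
\[
(\bar{\bs y},z^*)\in\Omega,\qquad h(\bar{\bs y})\ge0,\qquad s(\bar{\bs y})\ge s_0 .
\]
As $\cD\ge2r_1$, this forces $\bar y_2>0$.

\emph{Case 1: $b_1>b_2$.} The coordinate $u$ is given by
\[
(b_1-b_2)u=\delta_1^{-1}\ln(f_1/\eta_1)-\delta_2^{-1}\ln(f_2/\eta_2).
\]
Thus $\bar y_2>0$ gives $\bar u<\infty$, and $\bar u>-\infty$ gives $\bar y_1>0$. So $A(t_n)$ is bounded.

Consider the segment $\{y_1,y_2>0:h=0\}$, not restricted to $\Delta$. As $y_1$ increases along it, $u$ increases from $-\infty$ to $\infty$, and $s$ decreases because $r_1<r_2$. Let $\bs y^\sharp(u)$ be its point with coordinate $u$. The points $\bar{\bs y}$ and $\bs y^\sharp(\bar u)$ lie on one $A$-curve and $h(\bar{\bs y})\ge0$, so $s(\bs y^\sharp(\bar u))\ge s_0$. Fix $u_1>\bar u$ with $s(\bs y^\sharp(u_1))>0$. Then $v^\sharp(u):=v(\bs y^\sharp(u))$ is smooth, bounded and increasing on $(-\infty,u_1]$, and $u(t)\le u_1$ for large $t$.

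Let $g=y_2\,\partial\phi/\partial y_2=y_2v^2(2r_2s+h)$. The factor
\[
2r_2s+h=2r_2-\cD-\rho y_1
\]
is positive at each point of the open quadrant with $s>0$ and $u\le u_1$. This is clear if $h\ge0$. If $h<0$, then $y_1\le y_1^\sharp(u)$, so the factor is at least $2r_2s(\bs y^\sharp(u))>0$. The factor stays positive when $y_1$ is decreased. At such points, $\mathcal Ig$ therefore equals $N:=\mathcal I(g^+)$, a function that is nondecreasing along every $u$-curve.

With $\lambda=\delta_2(1-b_2/b_1)>0$, we have $\partial_A=b_1^{-1}\partial_u+\lambda y_2\,\partial/\partial y_2$. So for large $t$,
\[
G(\bs f)=\big(\phi(\bs f)+\cD\big)/b_1+\lambda N(\bs f).
\]
Let $w^*=\ln(z^*/(1-z^*))$ and define
\begin{equation}\label{eq:V2}
\begin{aligned}
\tilde V={}&\Phi(\bs f(A,u))-\cD u+H(w,z^*)-\int_0^A\Big(\frac{\cD}{b_1}+\lambda N(\bs f^0(x))\Big)dx\\
&+\frac{1}{b_1}\big(v^\sharp(u)-v^*\big)(w-w^*).
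\end{aligned}
\end{equation}
Evaluating $\phi$ and $v$ at $\bs f(A,u)$, we obtain
\begin{align*}
\frac{1}{s}\frac{d\tilde V}{dt}={}&-\frac{\phi\,(v-v^\sharp)}{b_1}-\lambda\big(N(\bs f)-N(\bs f^0)\big)(v-v^*)\\
&-\frac1{b_1}\frac{dv^\sharp}{du}(z-z^*)(w-w^*)+O(e^{-\gamma t}).
\end{align*}
The second and third terms are nonpositive. On an $A$-curve, $h$ has the sign of $v-v^\sharp$, and $|h|\le2r_2|v-v^\sharp|$. Therefore
\[
\frac{d\tilde V}{dt}\le-\frac{h^2}{2r_2b_1}+O(e^{-\gamma t}).
\]
Since $\tilde V(t_n)$ is bounded, $h^2$ is integrable. Hence $h\to0$, and $h=0$ on $\Omega$.

On an orbit in $\Omega$, $z$ is then constant and $\dot h=2\sum_ir_i\delta_iy_i(s\ell_i(z)-1)=0$. On the line $h=0$ this expression is a polynomial in $y_1$. It is negative at $(\cD/(2r_1),0)$, where $s\le0$, so it has finitely many zeros. Thus $\Omega$ consists of FPs. There are at most three FPs with $h=0$, namely one for each virus alone and $\bs p^*$. Since $\Omega$ is connected, it is a single point, a contradiction.

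\emph{Case 2: $b_1<b_2$.} Now $q_1>q_2$, so ii) holds. As $\cD>2r_1Y^*$, condition \eqref{eq:exist} can fail only through $\cD\ge2r_2Y^*$. Hence $Q=w+2r_2A/v^*$ satisfies
\[
\dot Q=2r_2Y^*-\cD-\rho y_1\le-\rho y_1 .
\]
If $Q$ were bounded below, then $y_1\to0$, and Lemma~\ref{lem:planar} would give convergence. So $Q\to-\infty$, and $\Omega$ has no point with $y_1,y_2>0$ and $0<z<1$. In particular $\bar y_1=0$. Since $a_2>v^*>1$, Lemma~\ref{lem:planar} shows that $\Omega$ contains the attracting FP $(0,Y^\circ,z^\circ)$ of the face $y_1=0$.

If $z^\circ=1$, then $Y^\circ<Y^*$ and so $h(Y^\circ)<0$. This contradicts Lemma~\ref{lem:planar}.

If $z^\circ=0$, then $h(Y^\circ)\le0\le h(\bar{\bs y})$, so $\bar y_2\ge Y^\circ=1-1/a_2$. Since $a_1<a_2$, on $\Omega$ we have $\dot Y\le(sa_2-1)\sum_i\delta_iy_i$, with strict inequality when $z,Y>0$. By invariance, $\dot Y=0$ wherever $Y$ attains its maximum over $\Omega$, so this maximum is at most $1-1/a_2$. It is then attained at $(\bar{\bs y},z^*)$, where $\dot Y<0$. This is impossible.

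Thus $0<z^\circ<1$, and a neighborhood of $(0,Y^\circ,z^\circ)$ in $\Omega$ lies in the face $y_1=0$. By Lemma~\ref{lem:planar} and (P), $\Omega$ is a single point, a contradiction.\qed

\begin{corollary}\label{cor:lines}
Consider system~\eqref{eq:main} with $m=2$ under Assumptions~\ref{a:1} and~\ref{a:2}.

\noindent 1) If $\ell_1(0)=\ell_2(0)>1$ and $1-1/\ell(0)\le\cD/(2r_2)$, then every interior trajectory converges to a point of $\mathcal L_0$.

\noindent 2) If $\ell_1(1)=\ell_2(1)>1$ and $1-1/\ell(1)\ge\cD/(2r_1)$, then every interior trajectory converges to a point of $\mathcal L_1$.
\end{corollary}
\textit{Proof:} In both cases $\bs p^*$ does not exist, so Theorem~\ref{thm:2} applies. By Lemma~\ref{lem:unin}, the limit has $Y=(1-1/\ell(z))^+$. In case 1), $z>0$ would give $Y<\cD/(2r_2)$ and $h<0$. In case 2), $z<1$ would give $Y>\cD/(2r_1)$ and $h>0$. Both contradict \eqref{eq:unin}.\qed

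\begin{remark}
Let $q_1=q_2=q$ and $\beta_1/\delta_1=\beta_2/\delta_2=R_0$. Then $\ell(0)=qR_0$ and $\ell(1)=q^2R_0$. The conditions of Corollary~\ref{cor:lines} become the local stability conditions of \cite[Theorems 1 and 2]{CPG}, with equality now allowed.
\end{remark}

\subsection{Stability of the isolated equilibrium $\bs p^*$}

\begin{theorem}\label{thm:coex}
Consider system~\eqref{eq:main} with $m=2$ under Assumptions~\ref{a:1} and~\ref{a:2}, and suppose that $\bs p^*$ exists.

\noindent 1) If $q_1<q_2$, then $\bs p^*$ is a hyperbolic saddle. Almost every interior trajectory converges to a FP at which exactly one virus is present.

\noindent 2) If $q_1>q_2$, then $\bs p^*$ is locally exponentially stable. Moreover, there is $\epsilon>0$ such that every interior trajectory satisfies
\[
\liminf_{t\to\infty}\min\{y_1,y_2,z,1-z\}\ge\epsilon,\qquad\lim_{t\to\infty}\frac1t\int_0^t\bs y\,dt'=(y_1^*,y_2^*).
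\]

\noindent 3) If $q_1>q_2$ and $\cD<2r_1$, then every interior trajectory converges to $\bs p^*$.
\end{theorem}
\textit{Proof:} \emph{Linearization.} Two eigenvalues at $\bs p^*$ are $\cD-c_i<0$, $i=1,2$. Put $n_i=\delta_iy_i^*$ and $\theta=2z^*(1-z^*)$. The other three are the eigenvalues of
\[
\begin{bmatrix}
-n_1v^*&-n_1v^*&-n_1b_1/v^*\\
-n_2v^*&-n_2v^*&-n_2b_2/v^*\\
\theta r_1&\theta r_2&0
\end{bmatrix}.
\]
Its characteristic polynomial $x^3+\sigma_1x^2+\sigma_2x+\sigma_3$ has
\begin{gather*}
\sigma_1=v^*(n_1+n_2),\qquad\sigma_2=\frac{\theta}{v^*}(n_1b_1r_1+n_2b_2r_2),\qquad
\sigma_3=\theta n_1n_2(b_2-b_1)(r_2-r_1),\\
\sigma_1\sigma_2-\sigma_3=\theta(n_1b_1+n_2b_2)(n_1r_1+n_2r_2)>0 .
\end{gather*}
Since $\sigma_3\ne0$ and $\sigma_1\sigma_2\ne\sigma_3$, no root lies on the imaginary axis. If $q_1>q_2$, then $\sigma_3>0$, and the Routh--Hurwitz criterion gives exponential stability. If $q_1<q_2$, then $\sigma_3<0$, so there is a positive root.

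\emph{Part 1).} By Theorem~\ref{thm:2}, each interior trajectory converges to an uninvadable FP. A disease-free FP is not uninvadable, since \eqref{eq:unin} would force $z=0$, while $\ell(0)>1$. The only coexistence FP is $\bs p^*$, and its stable manifold has measure zero.

\emph{Part 3).} By Theorem~\ref{thm:m}, it suffices to show that $\bs p^*$ is the only uninvadable FP. Recall that $b_1<b_2$. If $z<z^*$, then Lemma~\ref{lem:unin} gives $y_1=0$ and $Y>Y^*$, so $h>0$ by \eqref{eq:exist}. If $z>z^*$, then $y_2=0$ and $Y<Y^*$, so $h<0$. Both contradict \eqref{eq:unin}. Hence $z=z^*$, $Y=Y^*$ and $h=0$.

\emph{Part 2).} By part 3), we may assume that $\cD\ge2r_1$. Every interior trajectory enters the compact, positively invariant set $X=\Delta\times[0,1]\times[\frac12,1]^2$. Let $B$ be the subset of $X$ on which $y_1y_2z(1-z)=0$. On each trajectory in $B$, some virus is absent or dies out. Indeed, if both are present, then $z\equiv k\in\{0,1\}$, and $\delta_1^{-1}\ln y_1-\delta_2^{-1}\ln y_2\to\pm\infty$ because $\ell_1(k)\ne\ell_2(k)$. By Lemma~\ref{lem:planar}, every trajectory in $B$ converges to a FP.

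For $k\in\{0,1\}$ let $\chi_k=(\ell_2(k)/\ell_1(k)-1)/\rho$, so that $\chi_0>0>\chi_1$. Put
\[
P=\frac{y_1^*}{\delta_1}\ln y_1+\frac{y_2^*}{\delta_2}\ln y_2+\chi_0\ln z-\chi_1\ln(1-z).
\]
Then $\dot P$ extends to a continuous function $\psi$ on $X$. At $z_1=z_2=1$,
\[
\psi=\textstyle\sum_iy_i^*(s\ell_i(z)-1)+\big(\chi_0(1-z)+\chi_1z\big)h .
\]
We check that $\psi>0$ at every FP in $B$, using
\[
h=2r_1(Y-Y^*)+\rho(y_2-y_2^*)=2r_2(Y-Y^*)-\rho(y_1-y_1^*).
\]
\begin{itemize}
\item Let $z=k\in\{0,1\}$, with one virus present. Then $\chi_k(Y-Y^*)>0$. For virus 1, $\psi=2r_1\chi_k(Y-Y^*)>0$. For virus 2, $\psi=2r_2\chi_k(Y-Y^*)+y_1^*(\ell_1/\ell_2+\ell_2/\ell_1-2)>0$.
\item Let $0<z<1$. Then $h=0$. As $\cD\ge2r_1$, the virus present is virus 2, and $Y=\cD/(2r_2)<Y^*$. So $z>z^*$ and $\psi=y_1^*(\ell_1/\ell_2-1)>0$.
\item Let $\bs y=\bs 0$ and $z=0$. Then $\psi=Y^*(a_1-1)+\chi_0(a_1\rho y_2^*-\cD)$. This is positive, because $a_1\rho y_2^*\ge v^*\cD(1-Y^*)=\cD$.
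\item Let $\bs y=\bs 0$ and $z=1$. Then $\psi=\sum_iy_i^*(\ell_i(1)-1)-\chi_1\cD$, which is positive if $\ell_2(1)>1$. If $\ell_2(1)\le1$, decrease $\chi_1$ until $\psi>0$ at this point. The only other FP that can be affected is the one with virus 1 and $z=1$. There $h<0$, so $\psi$ increases.
\end{itemize}

We conclude with the average Lyapunov function argument of \cite{HS,Hut}. From each point of $B$, the integral of $\psi$ along the trajectory exceeds $1$ at some time. By compactness, there are $T>0$ and a neighborhood of $B$ in $X$ from which this happens within time $T$. That neighborhood contains $\{P\le-P_0\}$ for some $P_0$. So whenever $P\le-P_0$, the value of $P$ gains $1$ within time $T$. It follows that
\[
\liminf_{t\to\infty}P\ge-P_0-T\max_X|\psi|
\]
on every interior trajectory. All four terms of $P$ are nonpositive, so this gives $\epsilon$.

Consequently $w$ is bounded, and so is $A$ by \eqref{eq:f} with $I=\{1,2\}$. The time averages of $\dot w=h$ and $\dot A=v^*(Y^*-Y)$ therefore tend to $0$. These two affine functions of $\bs y$ vanish together only at $(y_1^*,y_2^*)$, which proves the last claim.\qed

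\begin{remark}[Epidemiological interpretation]
When $q_1>q_2$, distancing works better against the more feared virus. A shift toward that virus increases distancing, which in turn favors its competitor. When $q_1<q_2$, the same response amplifies the shift, and one virus is almost always lost.
\end{remark}

\section{Example}\label{sec:ex}

Take $m=2$, $\beta_1/\delta_1=4$, $\beta_2/\delta_2=7$, $q_1=\frac34$, $q_2=\frac12$, $r_1=\frac12$ and $r_2=1$. The reproduction lines meet at $z^*=\frac12$, with $v^*=\frac{21}8$ and $Y^*=\frac{13}{21}$. Thus
\[
\bs p^*=\big(\tfrac{26}{21}-\cD,\ \cD-\tfrac{13}{21},\ \tfrac12\big)
\]
exists exactly when $\frac{13}{21}<\cD<\frac{26}{21}$. Interior trajectories behave as follows.
\begin{itemize}
\item For $\cD\le\frac{13}{21}$, virus 2 dies out, despite its larger reproduction number. Indeed, a limit with $y_2>0$ would have $z\le z^*$, $Y\ge Y^*$ and $h>0$, contrary to \eqref{eq:unin}.
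\item For $\frac{13}{21}<\cD<1$, all of them converge to $\bs p^*$. This remains true under small changes of all the parameters.
\item For $1\le\cD<\frac{26}{21}$, both viruses persist, with the average prevalences of $\bs p^*$.
\item For $\cD\ge\frac{26}{21}$, virus 1 dies out. A limit with $y_1>0$ would have $z\ge z^*$, $Y\le Y^*$ and $h<0$.
\end{itemize}

\section{Conclusion}\label{sec:concl}

We studied competing SIS viruses against which social distancing is unequally effective. Interior trajectories converge for any number of viruses when $\cD<2r_1$. For two viruses they also converge when $q_1\le q_2$ or when $\bs p^*$ does not exist, which covers all parameters of the model in \cite{CPG}. Unequal factors allow globally attracting coexistence on an open set of parameters.

Two questions remain open. For $q_1>q_2$ and $\cD\ge2r_1$, we have not proved that $\bs p^*$, when it exists, attracts every interior trajectory; Theorem~\ref{thm:coex} gives only local stability, persistence and convergence of averages. We also do not know whether the cost condition in Theorem~\ref{thm:m} can be dropped for three or more viruses with arbitrary factors.

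\end{document}
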